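\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Rs}{\mathbb R^{N\times N}_s}
\newcommand{\E}{\mathcal E}
\newcommand{\Cb}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\sc Optimal designs in $BD(\Omega)$ with interfaces of positive volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a perimeter penalisation need not produce regular optimal designs in vectorial perfect plasticity. We consider two proportional isotropic Hencky materials of small contrast whose yield surface has a conical apex of suitable aperture, as in capped Mohr--Coulomb and Drucker--Prager models, and an affine boundary displacement which brings the stress to the apex. For every compact nowhere dense set $Z$ we construct an arbitrarily small smooth body force for which the interface of every optimal configuration contains $Z$. The interface can thus have positive Lebesgue measure. Here it includes the layers that collapse in the relaxation process; for a range of Drucker--Prager materials in dimension $N\ge3$, the set $Z$ lies in the boundary of the optimal set itself. In contrast, for scalar displacements and bounded forces, we prove that the interface has finite $\cH^{N-1}$ measure for all continuous coercive densities with linear growth.
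\end{abstract}

\section{Introduction}

A two-phase design in a bounded Lipschitz domain $\Omega\subset\R^N$, $N\geq2$, is a set $E=\{\chi=1\}$ occupied by a material with energy density $W_1$, the rest of the body having density $W_0$. The energy can usually be lowered by mixing the phases more and more finely, so one charges for the area of the interface. Given a body force $f$ and a boundary displacement $u_*$, this leads to the minimisation of
\begin{equation}\label{J}
J(\chi,u):=\int_\Omega \chi W_1(\E u)+(1-\chi)W_0(\E u)\,dx+|D\chi|(\R^N)-\int_\Omega f\cdot u\,dx,
\end{equation}
where $\E u$ is the symmetrised gradient. We take $\chi\in BV(\R^N;\{0,1\})$ and $u-u_*\in LD(\R^N)$, both vanishing outside $\Omega$.

The perimeter term is expected to deliver an actual shape, and not only a set of finite perimeter. For quadratic scalar energies it does. By the theorems of Ambrosio \& Buttazzo \cite{AB} and Lin \cite{L}, the two phases are open, their common boundary has finite $\cH^{N-1}$ measure, and it is a $C^{1}$ hypersurface outside an $\cH^{N-1}$-negligible set. This theory was developed by Kohn \& Lin \cite{KL}, and the singular set was estimated in \cite{DPF,FJ}. We refer to \cite{CFP} for convex densities with superlinear growth and to \cite{EL} for lower order terms. Arroyo-Rabasa \cite{AR} obtained partial regularity for related quadratic problems, including linear elasticity.

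In perfect plasticity the densities satisfy, up to a common additive constant,
\begin{equation}\label{growth}
\alpha|\xi|\le W_i(\xi)\le\beta(1+|\xi|),\qquad i=0,1,
\end{equation}
with $\alpha,\beta>0$, and limits of minimising sequences belong to $BD(\Omega)$. The relaxed energy was studied by Carita \& Zappale \cite{CZ} in $BV$ and by Barroso, Matias \& Zappale \cite{BMZ} in $BD$. Its surface density couples $\chi$ and $u$, because a thin layer of one phase may collapse onto the jump set of $u$. These works lead to weak solutions, but they leave open whether such solutions are shapes in the above sense. The question is critical, since the bulk term now scales like the perimeter, and we know of no previous result on it.

In this paper we show that the answer is positive for scalar displacements and negative in $BD$. The following definition keeps track of the collapsed layers.

\begin{definition}\label{conf}
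An {\em optimal configuration} is a triple $(\chi,u,\mu)$ for which there is a minimising sequence $(\chi_n,u_n)$ of $J$ such that $\chi_n\to\chi$ and $u_n\to u$ in $L^1(\Omega)$, and $|D\chi_n|\stackrel{*}{\rightharpoonup}\mu$ as measures in $\Omega$. Its {\em interface} is the relatively closed set $\Gamma:=\supp\mu\subset\Omega$.
\end{definition}

The pairs $(\chi,u)$ obtained in this way are the minimisers of the $L^1$ relaxation of $J$. Since $|D\chi|\le\mu$ in $\Omega$, the function $\chi$ is locally constant in $\Omega\setminus\Gamma$.

Our main result concerns the classical Hencky density
\begin{equation}\label{W}
W(\xi):=\max_{\sigma\in K}\Big\{\sigma:\xi-\frac12\Cb^{-1}\sigma:\sigma\Big\},\qquad \Cb\xi:=\lambda_1(\tr\xi) I+2\lambda_2\xi,\quad\lambda_1,\lambda_2>0.
\end{equation}
The set $K\subset\Rs$ of admissible stresses is compact, convex and invariant under orthogonal conjugation, and $0$ is an interior point. We assume that $K$ has an apex in hydrostatic tension:
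\begin{itemize}
\item[(H0)] there are $\kappa>0$ and a closed convex cone $T$ such that $K$ coincides with $\sigma_*+T$ in a neighbourhood of $\sigma_*:=\kappa I$;
\item[(H1)] $-(I+e\otimes e)$ and $-\Cb(e\otimes e)$ are interior points of $T$, for every unit vector $e$;
\item[(H2)] $-e\otimes e\notin T$, for every unit vector $e$.
\end{itemize}
Let $\cN:=\{\xi:\ \tau:\xi\le0\ \ \forall\tau\in T\}$ be the normal cone to $K$ at $\sigma_*$. In one statement we also require that no slip or opening be possible at the apex:
\begin{itemize}
\item[(H3)] $\cN$ contains no non-zero matrix of the form $a\odot b$.
\end{itemize}

Two standard examples are obtained by intersecting $\sigma_*+T$ with a large ball centred at the origin.

The {\em Mohr--Coulomb} cone is $T=\{k\,\tau_{\max}\le\tau_{\min}\}$, where $\tau_{\max}$ and $\tau_{\min}$ are the extreme eigenvalues of $\tau$. It satisfies (H0)--(H2) in every dimension if $k>\max\{2,1+2\lambda_2/\lambda_1\}$. For $N=3$ this includes a friction angle of $30^\circ$ (that is, $k=3$) with any Poisson ratio above $1/4$.

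The {\em Drucker--Prager} cone is $T=\{k|\tau^D|\le-\sqrt{1-1/N}\,\tr\tau\}$, where $\tau^D$ is the deviator. In this case $\cN=\{\sqrt{N(N-1)}\,|\xi^D|\le k\tr\xi\}$. Since $|(a\odot b)^D|\ge\sqrt{1-1/N}\,|a\cdot b|$, all of (H0)--(H3) hold if $N\ge3$ and $1<k<\min\{N-1,\,1+N\lambda_1/(2\lambda_2)\}$.

\begin{theorem}\label{main}
Let $W$ be given by \eqref{W} and assume {\rm (H0)--(H2)}. There exists $\gamma_0=\gamma_0(W,\Omega)\in(0,1)$ such that, if
$$W_0=W,\qquad W_1=(1-\gamma)W,\qquad 0<\gamma<\gamma_0,\qquad u_*(x)=(\Cb^{-1}\sigma_*)x,$$
then the following hold.
\begin{itemize}
\item[i)] For $f=0$ every optimal configuration has empty interface.
\item[ii)] Let $Z\subset\Omega$ be non-empty, compact and nowhere dense, and let $k\geq1$ be an integer. There exist $f\in C^\infty_c(\Omega;\R^N)$ with $\|f\|_{C^k}\le1/k$, and disjoint closed balls $D_j\subset\Omega\setminus Z$ which accumulate exactly on $Z$, such that optimal configurations exist and each of them satisfies
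\begin{equation}\label{concl}
\Gamma\cap D_j\neq\emptyset\ \text{ for every } j,\qquad Z\subset\Gamma\subset Z\cup\bigcup_jD_j .
\end{equation}
Moreover, $\chi=0$ a.e. outside $\bigcup_jD_j$.
\item[iii)] If {\rm (H3)} also holds, then \eqref{concl} is true with $\supp|D\chi|$ in place of $\Gamma$ as well.
\end{itemize}
\end{theorem}

The measure of $Z$ can be arbitrarily close to that of $\Omega$. In case $iii)$, every set which agrees a.e. with an optimal design then has a topological boundary which fills almost the whole body, and the phase $\{\chi=0\}$ is not equivalent to an open set. Thus the conclusions of \cite{AB,L} fail for convex, isotropic, proportional densities of arbitrarily small contrast, and for smooth data.

This phenomenon is vectorial, as our second result shows.

\begin{theorem}\label{scalar}
Let $W_0,W_1:\R^N\to[0,+\infty)$ be continuous functions satisfying \eqref{growth}, and let $f\in L^\infty(\Omega)$ and $u_*\in W^{1,1}(\Omega)$. Consider \eqref{J} for scalar functions $u\in u_*+W^{1,1}_0(\Omega)$, with $\nabla u$ in place of $\E u$. Then every optimal configuration satisfies
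$$\cH^{N-1}(\Gamma)<+\infty,\qquad \cH^{N-1}\big(\Gamma\setminus(J_\chi\cup J_u)\big)=0 .$$
In particular, both phases are equivalent to open sets.
\end{theorem}

No convexity, ordering or smallness of the contrast is needed in Theorem \ref{scalar}.

Let us describe the mechanism behind Theorem \ref{main}. By (H2), for some $s>1$ the strain of the unbounded field $x/|x|^{s}$ lies in $\cN$, and $W$ is affine on $\Cb^{-1}\sigma_*+\cN$. Fields of this type are familiar from cavity expansion in soils \cite{Y}; see also \cite{B} for cavitation in elasticity. Any plastic dilatation, however small, can therefore be focused at a point at no cost. A ball of radius $\rho$ of the weak phase placed there saves an energy of order $\rho^{N-s}$, which exceeds its perimeter for small $\rho$.

The difficulty is to make this happen infinitely many times in a global minimiser. The stress released by one inclusion is far larger than the loads that should create the later ones. It has to be cancelled exactly, and this must be done without destroying minimality in a non-convex problem. We define each inclusion by a cell problem whose outer part is artificially soft. We prove that its solution is purely elastic in an annulus, and we cut off the far field there by a smooth force. The true stiffness of the annulus then leaves a margin which pays for decoupling the cells.

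The main tool is an inequality, Lemma \ref{calib}, which replaces truncation in $BD$. It rests on the fact that the divergence of a conservative field evaluated at $u$ involves only $\E u$. This device was used for lower semicontinuity by Dal Maso, Orlando \& Toader \cite{DOT} and by Friedrich, Perugini \& Solombrino \cite{FPS}, and it originates in the $BV$ theory of \cite{ABr}. The representation formulae of \cite{BMZ,CZ} are not used.

Theorem \ref{main} does not cover yield surfaces without an apex, such as that of von Mises. When (H3) fails, as it does for $N=2$, we do not decide whether the weak phase in $D_j$ has positive volume or consists of collapsed layers.

Section \ref{prelim} collects notation, known results and elementary properties of $W$. In Section \ref{aux} we prove the basic inequalities and construct a radial profile. Theorem \ref{main} is proved in Section \ref{proofmain}, and Theorem \ref{scalar} in Section \ref{secscalar}.

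\section{Preliminaries}\label{prelim}

We adopt the following conventions:
\begin{itemize}
\item $\Rs$ is the space of symmetric matrices, $\sigma:\xi$ is its Euclidean product, and $a\odot b:=\frac12(a\otimes b+b\otimes a)$;
\item $B(x,r)$ is an open ball, $\one_A$ is the characteristic function of $A$, and $A^\ell$ is the open $\ell$-neighbourhood of $A$;
\item integrals and total variations with no specified domain are taken over $\R^N$;
\item $\Phi(t):=t^2/(1+t)$ for $t\ge0$, so that $\Phi(ct)\le c^2\Phi(t)$ for $c\ge1$;
\item in Sections \ref{prelim}--\ref{proofmain}, unless otherwise stated, $C$ and $c$ are positive {\em structural} constants, that is, they depend only on $N$, $W$ and $\Omega$.
\end{itemize}

\subsection{BV and BD Functions}

We refer to \cite{AFP} for $BV$ functions and their jump sets, and to \cite{T} for $BD$ functions. A field $u\in L^1$ belongs to $BD$ if its symmetrised derivative $Eu=\E u\,\LL^N+E^su$ is a finite measure, and to $LD$ if moreover $E^su=0$. On bounded Lipschitz sets $BD$ embeds compactly in $L^1$. If $A$ is a ball, or an annulus with a given ratio of radii, and $R$ is its diameter, then for $u\in LD(A)$ there is an infinitesimal rigid motion $a$ such that
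\begin{equation}\label{KP}
\int_A|u-a|\,dx\le CR\int_A|\E u|\,dx .
\end{equation}
One may take $a=0$ if $u$ vanishes on a fixed concentric annulus in $A$.

\begin{theorem}[\cite{DPR}]\label{DPR}
If $u\in BD(\R^N)$, then $\frac{dE^su}{d|E^su|}(x)$ is of the form $a\odot b$ for $|E^su|$-a.e. $x$.
\end{theorem}

We will often replace $\chi\in BV(\R^N;\{0,1\})$ by a constant $i\in\{0,1\}$ on one side of a sphere $\partial B(x,r)$. For a.e. $r$ this creates on the sphere the perimeter $\int_{\partial B(x,r)}|\chi-i|\,d\cH^{N-1}$. By Fubini's Theorem, $r\in(r_1,r_2)$ can be chosen so that this quantity is at most $(r_2-r_1)^{-1}\int_{B(x,r_2)\setminus B(x,r_1)}|\chi-i|\,dx$. We call such an $r$ a {\em good radius}.

\subsection{Tools from Regularity Theory}

\begin{lemma}[{\cite[Lemma 6.1]{G}}]\label{hole}
Let $m\ge0$ be bounded on $[r_1,r_2]$, and let $0\le\theta<1$, $b>0$ and $Y,Y'\geq0$. If $m(r)\le\theta m(\rho)+(\rho-r)^{-b}Y+Y'$ whenever $r_1\le r<\rho\le r_2$, then $m(r_1)\le C(\theta,b)\big((r_2-r_1)^{-b}Y+Y'\big)$.
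\end{lemma}

\begin{lemma}\label{linear}
Let $B$ be a ball, let $\omega\in C^\infty(\overline B)$ be positive, and set $Lh:=\dv(\omega\,\Cb Eh)$. The following hold, with constants depending on $B$, $\omega$ and $\Cb$.
\begin{itemize}
\item[i)] For every finite $\Rs$-valued measure $\pi$ on $B$ there is $v\in L^1(B;\R^N)$ with $Lv=\dv\pi$ in the sense of distributions and $\|v\|_{L^1(B)}\le C|\pi|(B)$.
\item[ii)] If $U\subset B$ is open, $h\in L^1(U;\R^N)$ and $Lh=0$ in $U$, then $h$ is smooth in $U$ and $|\nabla^kh(x)|\le C_k\dist(x,\partial U)^{-N-k}\|h\|_{L^1(U)}$.
\end{itemize}
\end{lemma}

Part $ii)$ is the usual interior estimate. Part $i)$ follows by duality from the $W^{2,p}$ estimate for the Dirichlet problem \cite{ADN} and the embedding $W^{2,p}\subset C^1$ for $p>N$.

\subsection{The Relative Energy}

From here to the end of Section \ref{proofmain} we work under the hypotheses of Theorem \ref{main}, and we write $\xi_*:=\Cb^{-1}\sigma_*$. The function $W$ is convex and non-negative, $c|\xi|-C\le W(\xi)\le C|\xi|$, and $\nabla W$ is bounded and Lipschitz continuous. Furthermore, $\nabla W(\xi)=\sigma$ if and only if $\sigma\in K$ and $\xi-\Cb^{-1}\sigma$ belongs to the normal cone to $K$ at $\sigma$.

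Fix $r_*>0$ such that $K$ and $\sigma_*+T$ coincide in $\{|\sigma-\sigma_*|\le2r_*\}$, and set
$$w(\xi):=\max\Big\{\tau:\xi-\frac12\Cb^{-1}\tau:\tau\ :\ \tau\in T,\ |\tau|\le r_*\Big\}.$$
This function is convex, non-negative and Lipschitz continuous. Its recession function $w^\infty$ vanishes exactly on $\cN$.

For a smooth field $v$ we define its stress, its plastic strain and the energy relative to $v$ by
$$\sigma_v:=\nabla W(\E v),\qquad p_v:=\E v-\Cb^{-1}\sigma_v,\qquad Q_v(\xi):=W(\E v+\xi)-W(\E v)-\sigma_v:\xi,$$
the dependence on $x$ being understood. We call $v$ a {\em reference field} if $|\E v-\xi_*|\le1$ and $|\sigma_v-\sigma_*|\le r_*$. Then $W(\E v+\xi)\le C(1+|\xi|)$. For two smooth fields $v,v'$ the definition gives
\begin{equation}\label{change}
Q_v(\E v'-\E v+\xi)=Q_v(\E v'-\E v)+(\sigma_{v'}-\sigma_v):\xi+Q_{v'}(\xi).
\end{equation}

\begin{lemma}\label{rel}
Let $v$ be a reference field. Then
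\begin{equation}\label{Qw}
Q_v(\xi)\ge w(\xi+p_v).
\end{equation}
At the points where $p_v=0$ we also have
\begin{align}
Q_v(t\xi+\xi')&\le2Q_v(\xi)+C\Phi(|\xi'|)&&\text{for }0\le t\le1,\label{doubling}\\
\eta|\xi|&\le Q_v(\xi)+C\eta^2&&\text{for }0\le\eta\le\dist(\sigma_v,\partial K).\label{gap}
\end{align}
Inequality \eqref{doubling} holds for $w$ as well.
\end{lemma}

\begin{proof}
Writing $\sigma=\sigma_v+\tau$ in \eqref{W} we find
$$Q_v(\xi)=\max_{\tau\in K-\sigma_v}\Big\{\tau:(\xi+p_v)-\frac12\Cb^{-1}\tau:\tau\Big\}.$$
Since $T$ is a convex cone containing $\sigma_v-\sigma_*$, every $\tau\in T$ with $|\tau|\le r_*$ is admissible. This proves \eqref{Qw}.

Let $p_v=0$. The choice $\tau=\eta\xi/|\xi|$ gives \eqref{gap}. As $K-\sigma_v$ is bounded, convex and contains $0$, we have $Q_v(\xi)\le C\Phi(|\xi|)$ and, replacing $\tau$ by $\tau/2$, also $Q_v(2\xi)\le4Q_v(\xi)$. Together with convexity and $Q_v(0)=0$, these yield \eqref{doubling}. The same argument applies to $w$.
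\end{proof}

\begin{lemma}\label{point}
There exist $\vartheta>1$ and $\delta>0$ such that
\begin{equation}\label{pointwise}
\delta\, t|\xi|\le t\,(I+\theta\, e\otimes e):\xi+C\Big(\frac1\e\, w(\xi+q)+\e t^2+t|q|\Big)
\end{equation}
for all $\xi,q\in\Rs$, $t\in[0,1]$, $\e\in(0,1]$, $\theta\in[0,\vartheta]$ and unit vectors $e$.
\end{lemma}

\begin{proof}
Averaging (H1) over an orthonormal basis shows that $-I$ is interior to $T$. By convexity and compactness there are $\vartheta>1$ and $\delta>0$ such that $-(I+\theta e\otimes e+\xi')\in T$ for $\theta\in[0,\vartheta]$ and $|\xi'|\le\delta$. For $\xi\ne0$, test the definition of $w(\xi+q)$ with $\tau=-c\,\e t\,(I+\theta e\otimes e-\delta\xi/|\xi|)$, where $c$ is so small that $|\tau|\le r_*$, and divide by $c\,\e$.
\end{proof}

The exponent $\vartheta$ is fixed from now on. Since $-I$ is interior to $T$, every non-zero element of $\cN$ has positive trace.

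\section{Auxiliary Results}\label{aux}

For $\theta\in[1,\vartheta]$ and $r\ge0$ let $g_\theta(r):=r^\theta/(1+r^\theta)$.

\begin{lemma}\label{calib}
Let $z\in LD(\R^N)$ have compact support, and let $\chi\in BV(\R^N;\{0,1\})$, $q\in L^1(\R^N;\Rs)$, $\theta\in[1,\vartheta]$, $M\ge1$ and $\e\in(0,1]$. Set $t:=\chi+(1-\chi)g_\theta(|z|/M)$. Then
$$\int t|\E z|\,dx\le C\Big(M|D\chi|+\frac1\e\int w(\E z+q)\,dx+\e\int t^2\,dx+\int t|q|\,dx\Big).$$
\end{lemma}

\begin{proof}
By mollification and dominated convergence we may assume that $z$ is smooth. The map $\Psi(z):=g_\theta(|z|/M)z$ is of class $C^1$ and satisfies $|z-\Psi(z)|\le M$. Its derivative is the symmetric matrix
$$\nabla\Psi(z)=g_\theta(|z|/M)\,(I+\theta' e\otimes e),\qquad e=z/|z|,\quad\theta'=\theta\big(1-g_\theta(|z|/M)\big)\in[0,\vartheta].$$
Hence $\dv(\Psi(z))=\nabla\Psi(z):\E z$. As this function has zero integral,
$$\int\big(\chi I+(1-\chi)\nabla\Psi(z)\big):\E z\,dx=\int\chi\,\dv\big(z-\Psi(z)\big)\,dx\le M|D\chi| .$$
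At each point the matrix on the left has the form $t(I+\theta''e\otimes e)$ with $\theta''\in[0,\vartheta]$. It remains to integrate \eqref{pointwise} with $\xi=\E z$.
\end{proof}

\begin{lemma}\label{sob}
Let $z\in LD(\R^N)$ vanish outside a ball of radius $\rho$, and let $\theta\in[1,\vartheta]$ and $1\le b<\frac N{N-1}$. Then
$$\big\|\,|z|\,g_\theta(|z|)\big\|_{L^b}\le C(N,\vartheta,b,\rho)\int g_\theta(|z|)\,|\E z|\,dx .$$
\end{lemma}

\begin{proof}
Again we may assume that $z$ is smooth. Let $h(r):=\int_0^{|r|}g_\theta$. For a unit vector $e$, the derivative of $z\cdot e$ in the direction $e$ is $\E z\,e\cdot e$. Therefore
$$h(z(x)\cdot e)\le\int_0^\infty\big(g_\theta(|z|)|\E z|\big)(x+re)\,dr .$$
We have $|z(x)\cdot e|\ge|z(x)|/2$ for a fixed proportion of the directions $e$, and $h(r/2)\ge c\,r g_\theta(r)$. Integration in $e$ gives
$$|z(x)|\,g_\theta(|z(x)|)\le C\int|x-x'|^{1-N}\big(g_\theta(|z|)|\E z|\big)(x')\,dx',$$
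and the kernel belongs to $L^b(B(0,2\rho))$.
\end{proof}

The next result bounds the energy that the weak phase can save. It is essential that the exponent of $q$ is larger than $2$.

\begin{proposition}\label{gain}
If $\chi\in BV(\R^N;\{0,1\})$, $z\in LD(\R^N)$ and $q\in L^\infty(\R^N;\Rs)$ vanish outside $\Omega$, then
$$\int\chi\,(1+|\E z|)\,dx\le C\Big(|D\chi|+\int w(\E z+q)\,dx+\int|q|^{\vartheta+1}\,dx\Big).$$
\end{proposition}

\begin{proof}
We use Lemma \ref{calib} with $\theta=\vartheta$ and $M=1$. Since $g_\vartheta(r)^{1/\vartheta}\le r$, we have $t^2\le t^{1+1/\vartheta}\le\chi+|z|g_\vartheta(|z|)$. Poincar\'e's inequality and Lemma \ref{sob} then give
$$\int t^{1+1/\vartheta}\,dx\le C\Big(|D\chi|+\int t|\E z|\,dx\Big).$$
Moreover $t|q|\le\e t^{1+1/\vartheta}+C_\e|q|^{\vartheta+1}$. For a small structural $\e$, the multiples of $\int t|\E z|\,dx$ on the right-hand side of Lemma \ref{calib} can be absorbed. The claim follows from $\chi\le t$ and $\int\chi\,dx\le C|D\chi|$.
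\end{proof}

Although $w$ is not coercive, it also controls the errors produced by cut-off functions.

\begin{proposition}\label{local}
Let $A$ be a bounded measurable set, $\ell>0$ and $z\in LD(A^\ell)$. Then
$$\int_A\Phi\Big(\frac{|z|}\ell\Big)\,dx\le C\int_{A^\ell}w(\E z)\,dx+\frac C{\ell^{N+2}}\Big(\int_{A^\ell}|z|\,dx\Big)^2 .$$
\end{proposition}

\begin{proof}
Cover $A$ by balls $B(x_i,\ell/2)$, $x_i\in A$, whose doubles have bounded overlap, and rescale $z$ to $z(x_i+\ell\,\cdot)/\ell$. It then suffices to prove that
$$\int_{B(0,1/2)}\Phi(|z|)\,dx\le C\int_{B(0,1)}w(\E z)\,dx+Cm^2,\qquad m:=\int_{B(0,1)}|z|\,dx .$$
Let $\zeta\in C_c^\infty(B(0,1);[0,1])$ equal $1$ on $B(0,1/2)$, and set
$$y:=\zeta^Nz,\qquad q:=-N\zeta^{N-1}z\odot\nabla\zeta,\qquad t:=g_1(|y|),\qquad X:=\int t|\E y|\,dx .$$
Then $w(\E y+q)=w(\zeta^N\E z)\le w(\E z)$ and $|q|\le C|y|^{1-1/N}|z|^{1/N}$. Also $t^2\le t|y|=\Phi(|y|)$, so $\int t^2\,dx\le CX$ by Lemma \ref{sob}. Lemma \ref{calib}, with $\chi=0$, $\theta=M=1$ and $\e$ small, yields
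$$X\le C\int_{B(0,1)}w(\E z)\,dx+C\int t|q|\,dx .$$
For $b:=\frac{2N-1}{2N-2}$ we have $t^{N/(N-1)}|y|\le\Phi(|y|)^b$. By H\"older's inequality and Lemma \ref{sob},
$$\int t|q|\,dx\le C\Big(\int\Phi(|y|)^b\,dx\Big)^{1-\frac1N}m^{\frac1N}\le CX^{1-\frac1{2N}}(m^2)^{\frac1{2N}} .$$
Young's inequality gives the desired bound for $X$, and $\int\Phi(|y|)\,dx\le CX$.
\end{proof}

We end this section by constructing a plastic dilatation which is confined by an elastic shell.

\begin{lemma}\label{profile}
There exist $V\in C^\infty(\R^N;\R^N)$ and $S\in C^\infty(\R^N;\Rs)$, vanishing for $|x|\ge12$, such that, with $P:=\E V-\Cb^{-1}S$,
\begin{itemize}
\item[i)] $S\in T$, $P\in\cN$ and $S:P=0$ everywhere;
\item[ii)] $V(x)=x$ and $S(x)=0$ near the origin;
\item[iii)] $P(x)=0$ and $S(x)$ is interior to $T$ for $1\le|x|<12$.
\end{itemize}
Moreover, $I\in\cN$, and there is $s\in(1,N)$ such that $I-s\,e\otimes e\in\cN$ for every unit vector $e$.
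\end{lemma}

\begin{proof}
Fix a unit vector $e$. Averaging $\xi\in\cN$ over the orthogonal maps which fix $e$, we obtain a matrix
$$\bar\xi=\xi_1\,e\otimes e+\xi_2(I-e\otimes e)\in\cN,\qquad \xi_1=\xi e\cdot e,\quad \xi_1+(N-1)\xi_2=\tr\xi .$$
By (H2) there is $\xi\in\cN$ with $\xi_1<0$, and then $\xi_2>0$. Hence $s:=\max\{b: I-b\,e\otimes e\in\cN\}$ belongs to $(1,N)$. By isotropy $s$ does not depend on $e$, and averaging over a basis gives $I\in\cN$. Set
$$P_e:=I-s\,e\otimes e,\qquad S_e:=-(N-1)\,e\otimes e-(s-1)(I-e\otimes e).$$
Then $S_e:P_e=0$. We claim that $S_e\in T$. For $\xi\in\cN$ we have $S_e:\xi=-(N-1)(\xi_1+(s-1)\xi_2)$. This is non-positive, by the maximality of $s$ if $\xi_2>0$, and because $\tr\xi\ge0$ if $\xi_2\le0$.

We now write $I-b\,e\otimes e=\Cb^{-1}S(b,e)+P(b,e)$, for $b\ge0$, with the properties in $i)$. For $b\le s$ take $S(b,e)=0$. The matrices $\Cb^{-1}S_e$ and $P_e$ form a basis of the span of $I$ and $e\otimes e$, so
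$$I-b\,e\otimes e=t_1(b)\,\Cb^{-1}S_e+t_2(b)\,P_e .$$
Multiplying by $S_e$ and by $\Cb P_e$ we find
$$t_1(b)=\frac{(N-1)(b-s)}{\Cb^{-1}S_e:S_e},\qquad t_2(b)=1-(b-s)\frac{\Cb(e\otimes e):P_e}{\Cb P_e:P_e}.$$
By (H1), $t_2$ is decreasing and vanishes at some $s'>s$. For $s\le b\le s'$ take $S(b,e)=t_1(b)S_e$. For $b>s'$ take $P(b,e)=0$. Then
$$S(b,e)=t_1(s')S_e-(b-s')\,\Cb(e\otimes e),$$
which is interior to $T$ by (H1). The function $S(\cdot,e)$ is continuous, and it is affine on each of these three intervals.

Choose a smooth non-decreasing function $b:[0,12)\to[0,+\infty)$ with the following properties: it vanishes near $0$, it takes each of the values $s$ and $s'$ on a non-degenerate interval, $b(1)>s'$, and $b(r)=r(12-r)^{-2}$ near $12$. Let $\psi(r):=\exp\big(-\int_0^rb(\rho)\rho^{-1}d\rho\big)$. For $r=|x|<12$ and $e=x/r$ define
$$V(x):=\psi(r)x,\qquad S(x):=\psi(r)S(b(r),e).$$
Then $\E V=\psi(r)(I-b(r)e\otimes e)$. The field $S$ is smooth because $b$ is constant on intervals at the two break points. Finally, $\psi(r)$ is a multiple of $\exp(-1/(12-r))$ near $12$, so $V$ and $S$ extend smoothly by zero.
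\end{proof}

\section{Proof of the Main Theorem}\label{proofmain}

In Subsections \ref{cell}--\ref{localised} we fix a ball $B(x_0,12R)\subset\subset\Omega$ and write
$$B_r:=B(x_0,rR),\qquad A_{r,\rho}:=B_\rho\setminus\overline{B_r}.$$
Let $\omega_0\in(0,1)$ be a number to be chosen in Subsection \ref{global}. Let $\omega$ be a smooth function with $\omega_0\le\omega\le1$, equal to $1$ on $\overline{B_3}$ and to $\omega_0$ outside $B_4$. We assume that
\begin{equation}\label{gamma}
0<\gamma\le c\,\omega_0
\end{equation}
for a sufficiently small structural constant $c$. The amplitude $d\in(0,1)$ below is small, depending on $R$ and $\omega$. Constants denoted by $C_R$ may depend on $R$ and $\omega$, but not on $d$.

\subsection{The Cell Problem}\label{cell}

Let
$$u^0(x):=u_*(x)+dR\,V\Big(\frac{x-x_0}R\Big).$$
By Lemma \ref{profile} $i)$, for small $d$ this is a reference field, with stress $\sigma^0=\sigma_*+dS(\frac{\cdot-x_0}R)$ and plastic strain $p^0=dP(\frac{\cdot-x_0}R)$. There is a structural constant $c_0$ such that
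\begin{equation}\label{gap0}
p^0=0\ \text{ outside }B_1,\qquad\dist(\sigma^0,\partial K)\ge2c_0d\ \text{ in }A_{1,11}.
\end{equation}
We write $Q^0:=Q_{u^0}$. For $\chi\in BV(\R^N;\{0,1\})$ vanishing outside $B_8$ and $z\in LD(\R^N)$ vanishing outside $B_{11}$, we set
$$G^0(\chi,z):=\int\omega\,Q^0(\E z)\,dx+\int\omega\,d|D\chi|-\gamma\int\chi\,W(\E u^0+\E z)\,dx .$$

\begin{proposition}\label{nucleation}
We have $-\infty<\inf G^0<0$. Every minimising sequence $(\chi_n,z_n)$ of $G^0$ is bounded in $BV\times BD$ and satisfies, for large $n$,
\begin{equation}\label{apriori}
|D\chi_n|+\int Q^0(\E z_n)\,dx\le C_R\,d^{\vartheta+1}.
\end{equation}
Furthermore $\liminf_n|D\chi_n|>0$. If {\rm (H3)} holds, then $\liminf_n\int\chi_n\,dx>0$.
\end{proposition}

\begin{proof}
Choose $r_0<R$ such that $\E u^0=\xi_*+dI$ and $\sigma^0=\sigma_*$ in $B(x_0,r_0)$. For $\rho<r_0$ let $\chi:=\one_{B(x_0,\rho)}$, and let
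$$z(x):=d\Big[\Big(\frac{r_0}{\max\{|x-x_0|,\rho\}}\Big)^s-1\Big](x-x_0)\quad\text{in }B(x_0,r_0),$$
with $z=0$ elsewhere. In $B(x_0,r_0)$ the matrix $dI+\E z$ is a positive multiple of $I$ or of $I-s\,e\otimes e$, so it lies in $\cN$. As $W(\xi_*+\xi)=W(\xi_*)+\kappa\tr\xi$ for $\xi\in\cN$, we get $Q^0(\E z)=0$ and
$$G^0(\chi,z)\le C\rho^{N-1}-c\,\gamma\, d\,r_0^s\,\rho^{N-s}.$$
This is negative for small $\rho$, because $s>1$.

By \eqref{Qw}, Proposition \ref{gain} and \eqref{gamma},
$$G^0(\chi,z)\ge\frac{\omega_0}2\Big(|D\chi|+\int Q^0(\E z)\,dx\Big)-Cd^{\vartheta+1}R^N .$$
So the infimum is finite and \eqref{apriori} holds. To bound $\int|\E z_n|\,dx$, integrate \eqref{pointwise} over $B_{11}$ with $t=\e=1$, $\theta=0$ and $q=p^0$, and use $\int\dv z_n\,dx=0$.

Suppose that one of the last two assertions fails. Along a subsequence we then have $\int\chi_n\,dx\to0$ in both cases. We may also assume that $z_n\to z$ in $L^1$, and that the left-hand side of \eqref{apriori} converges to some $\Lambda\geq0$. We claim that
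\begin{equation}\label{claim}
\limsup_n\int\chi_n|\E z_n|\,dx\le C\Lambda
\end{equation}
with a structural constant. This implies $\inf G^0\ge(\omega_0-C\gamma)\Lambda\ge0$, which is a contradiction.

Assume first that $|D\chi_n|\to0$. Apply Lemma \ref{calib} with $\theta=\e=1$ and $q=p^0$. Since $t\le\chi_n+|z_n|/M$, the left-hand side of \eqref{claim} is at most $C\Lambda+C\|z\|_{L^1}/M$. Now let $M\to+\infty$.

Assume next that (H3) holds. By \eqref{Qw} and the lower semicontinuity of convex functionals of measures \cite[Theorem 2.34]{AFP},
$$\int w^\infty\Big(\frac{dE^sz}{d|E^sz|}\Big)\,d|E^sz|\le\Lambda .$$
By (H3) and compactness, $w^\infty(a\odot b)\ge c|a\odot b|$. Hence Theorem \ref{DPR} gives $|E^sz|\le C\Lambda$. Let $z^\eta$ be the mollification of $z$ at scale $\eta$. Apply Lemma \ref{calib} to $\chi_n$ and $z_n-z^\eta$, with $\theta=M=\e=1$ and $q=p^0+\E z^\eta$. As $n\to+\infty$ the weights $t$ converge in $L^1$ to $t^\eta:=g_1(|z-z^\eta|)$, and $\int\chi_n|\E z^\eta|\,dx\to0$. So the left-hand side of \eqref{claim} is at most
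$$C\Lambda+C\int t^\eta\,(1+|\E z^\eta|)\,dx .$$
As $\eta\to0$ we have $t^\eta\le1$ and $t^\eta\to0$ in $L^1$, while the mollifications of $\E z$ converge in $L^1$. The upper limit of the last integral is therefore at most $|E^sz|$, and \eqref{claim} follows.
\end{proof}

\subsection{The Elastic Annulus}\label{annulus}

We now show that, in the limit, there is neither plastic strain nor weak phase in $A_{2,10}$. For a single convex density, small-energy regularity under linear growth goes back to \cite{AG}. Here we must also eliminate the second phase, and we argue directly on minimising sequences. We write $L:=\dv(\omega\,\Cb E\,\cdot)$.

\begin{proposition}\label{elastic}
For small $d$ there exist a smooth solution $z$ of $Lz=0$ in $A_{2,10}$ and a minimising sequence $(\chi_n,z_n)$ of $G^0$ such that $\chi_n=0$ and $z_n=z$ in $A_{2,10}$. For every $k$,
\begin{equation}\label{Ck}
\|z\|_{C^k(A_{2,10})}\le C_{R,k}\,d^{(\vartheta+1)/2}.
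\end{equation}
Moreover, $\omega\,\Cb\E z$ extends to a divergence free field $\Sigma\in L^\infty(B_{11};\Rs)$.
\end{proposition}

\begin{proof}
{\em Step 1: the limit equation.} Take a minimising sequence with $z_n\to z$ in $L^1$. Passing to a subsequence, we may assume that
$$\Sigma_n:=\omega\big(\nabla W(\E u^0+\E z_n)-\sigma^0\big)-\gamma\chi_n\nabla W(\E u^0+\E z_n)$$
converges weakly$*$ in $L^\infty$ to some $\Sigma$. As $\nabla W$ is Lipschitz continuous, for $\psi\in C_c^\infty(B_{11};\R^N)$ we have
$$\inf G^0\le G^0(\chi_n,z_n+\psi)\le G^0(\chi_n,z_n)+\int\Sigma_n:\E\psi\,dx+C\int|\E\psi|^2\,dx .$$
Letting $n\to+\infty$ and scaling $\psi$, we obtain $\dv\Sigma=0$ in $B_{11}$.

Fix a structural $c_1$ such that $|\Cb\xi|\le c_0$ for $|\xi|\le c_1$. For $r\in[0,1]$ let $U(r):=A_{2-r,10+r}$ and
$$\Delta(r):=\limsup_n\Big[\int_{U(r)}\Big(d\,|\E z_n|\one_{\{|\E z_n|>c_1d\}}+\chi_n\Big)dx+|D\chi_n|(U(r))\Big].$$
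By \eqref{gap0}, we have $\Sigma_n=\omega\,\Cb\E z_n$ at the points of $U(1)$ where $\chi_n=0$ and $|\E z_n|\le c_1d$. Hence the measure $\pi:=\omega\,\Cb Ez-\Sigma\LL^N$ satisfies
\begin{equation}\label{pi}
Lz=\dv\pi\ \text{ in }U(1),\qquad|\pi|(U(r))\le C\Delta(r)/d .
\end{equation}
We use \eqref{gap} twice, with $\eta$ a small multiple of $d$ and with $\eta=d^{(\vartheta+1)/2}$. Together with \eqref{apriori}, and with \eqref{KP} in $A_{1,12}$, this gives
\begin{equation}\label{start}
\Delta(1)\le C_Rd^{\vartheta+1},\qquad\|z\|_{L^1(U(1))}\le C_Rd^{(\vartheta+1)/2}.
\end{equation}
The Sobolev inequality in $U(r)$ also gives
\begin{equation}\label{iso}
\limsup_n\int_{U(r)}\chi_n\,dx\le C_R\,\Delta(r)^{\frac N{N-1}}.
\end{equation}

{\em Step 2: a Caccioppoli inequality.} Let $0\le r<\rho\le1$, and let $h$ be an integrable solution of $Lh=0$ in $U(\rho)$ such that
\begin{equation}\label{hsmall}
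|\E h|\le c_1d/2\quad\text{in }U(\rho).
\end{equation}
In $U(\rho)$ the field $u^0+h$ is a reference field without plastic strain. Its stress $\sigma^0+\Cb\E h$ is at distance at least $c_0d$ from $\partial K$. Set $y_n:=z_n-h$ and
\begin{gather*}
\nu_n:=Q_{u^0+h}(\E y_n)\LL^N+|D\chi_n|,\\
\Theta_n:=\nu_n\big(U(\rho)\setminus U(r)\big)+(\rho-r)^{-N-2}\Big[\Big(\int_{U(\rho)}|y_n|\,dx\Big)^2+\int_{U(\rho)}\chi_n\,dx\Big].
\end{gather*}
Let $\ell:=(\rho-r)/5$ and $U_i:=U(r+i\ell)$. By Proposition \ref{local} and \eqref{Qw},
\begin{equation}\label{shell}
\int_{U_4\setminus U_1}\Phi\Big(\frac{|y_n|}{\ell R}\Big)\,dx\le C_R\Theta_n .
\end{equation}
Take cut-off functions $\zeta\in C_c^\infty(U_2)$ and $\zeta'\in C_c^\infty(U_4)$, equal to $1$ on $U_1$ and on $U_3$ respectively, with gradients bounded by $C/(\ell R)$. Using good radii, choose an annulus $H_n$ with $U_2\subset H_n\subset U_3$ and $\int_{\partial H_n}\chi_n\,d\cH^{N-1}\le C_R\Theta_n$. Define
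$$\chi_n':=\chi_n(1-\one_{H_n}),\qquad z_n':=z_n-\zeta y_n .$$
We compare the two energies by means of \eqref{change}. The linear term $\int\omega\,\Cb\E h:\E(\zeta y_n)\,dx$ vanishes because $Lh=0$. Thus \eqref{doubling} and \eqref{shell} give
$$G^0(\chi_n',z_n')-G^0(\chi_n,z_n)\le-\omega_0\,\nu_n(U(r))+C_R\Theta_n+C\gamma\int_{H_n}\chi_n(1+|\E y_n|)\,dx .$$
Apply Proposition \ref{gain} to $\chi_n\one_{H_n}$ and $\zeta'y_n$, with $q=0$. Using again \eqref{doubling} and \eqref{shell}, we see that the last integral is at most $C\nu_n(U(r))+C_R\Theta_n$, with $C$ structural. By \eqref{gamma},
\begin{equation}\label{compare}
G^0(\chi_n',z_n')-G^0(\chi_n,z_n)\le-\frac{\omega_0}2\,\nu_n(U(r))+C_R\Theta_n .
\end{equation}

Since the sequence is minimising, $\nu_n(U(r))\le C_R\Theta_n+o(1)$. We add $C_R\nu_n(U(r))$ to both sides and let $n\to+\infty$. The resulting inequality holds for all pairs of intermediate radii, so Lemma \ref{hole} applies to the bounded function $\limsup_n\nu_n(U(\cdot))$. Moreover, where $|\E z_n|>c_1d$ we have $|\E y_n|\ge|\E z_n|/2$, and hence $d|\E z_n|\le CQ_{u^0+h}(\E y_n)$ by \eqref{gap}. Recalling \eqref{iso}, we conclude that
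\begin{equation}\label{cacc}
\Delta(r)+\limsup_n\nu_n(U(r))\le\frac{C_R}{(\rho-r)^{N+2}}\Big(\|z-h\|^2_{L^1(U(\rho))}+\Delta(\rho)^{\frac N{N-1}}\Big).
\end{equation}

{\em Step 3: iteration.} For $i\geq0$ let $r_i:=\frac12+2^{-i-1}$, $\rho_i:=\frac12(r_i+r_{i+1})$ and $Y_i:=\Delta(r_i)/d^2$. By \eqref{start}, $Y_0\le C_Rd^{\vartheta-1}$, which is small with $d$.

Let $v_i$ be given by Lemma \ref{linear} $i)$ in $B_{12}$, for the restriction of $\pi$ to $U(r_i)$. By \eqref{pi} we have $\|v_i\|_{L^1}\le C_Rd\,Y_i$, and $h_i:=z-v_i$ solves $Lh_i=0$ in $U(r_i)$. Write
$$h_i=h_0+\sum_{l=1}^i(v_{l-1}-v_l),$$
and note that $L(v_{l-1}-v_l)=0$ in $U(r_l)$. Lemma \ref{linear} $ii)$ and \eqref{start} yield
\begin{equation}\label{hi}
\sup_{U(\rho_i)}|\E h_i|\le C_R\,d\Big(d^{(\vartheta-1)/2}+\sum_{l=0}^i2^{l(N+1)}Y_l\Big).
\end{equation}
We show by induction that $Y_i\le2^{-i(N+2)(N-1)}Y_0$. If this holds up to the index $i$, the sum in \eqref{hi} is at most $2Y_0$. So $h_i$ satisfies \eqref{hsmall} in $U(\rho_i)$, for $d$ small independently of $i$. We apply \eqref{cacc} with $r=r_{i+1}$ and $\rho=\rho_i$. Since $Y_i\le1$ and $d\le1$, we find
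$$Y_{i+1}\le C_R2^{i(N+2)}Y_i^{1+\frac1{N-1}}\le C_RY_0^{\frac1{N-1}}\,Y_i .$$
For small $d$ this completes the induction. Therefore $\Delta(1/2)=0$.

By \eqref{pi}, in $U(1/2)$ we now have $Lz=0$ and $\Sigma=\omega\,\Cb\E z$. By \eqref{start} and Lemma \ref{linear} $ii)$, the estimate \eqref{Ck} holds in $U(1/4)$. We may thus take $h=z$ in Step 2, and \eqref{cacc} shows that $\nu_n(U(1/8))\to0$. For $r=0$ and $\rho=1/8$ it follows that $\Theta_n\to0$. By \eqref{compare}, the corresponding sequence $(\chi_n',z_n')$ is minimising, and it equals $(0,z)$ in $U(0)=A_{2,10}$.
\end{proof}

\subsection{The Localised Cell}\label{localised}

The next proposition summarises all that we need to know about one cell. Its key point is $iii)$: after a smooth correction of the load, nothing is gained by deforming the soft annulus.

\begin{proposition}\label{cellprop}
For small $d$ there exist a reference field $v\in C^\infty(\R^N;\R^N)$ and a field $\varphi\in C_c^\infty(A_{2,3};\R^N)$ with the following properties.
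\begin{itemize}
\item[i)] The fields $v-u_*$, $\sigma_v-\sigma_*$ and $\varphi$ are smooth, vanish outside $B_{12}$, and have $C^k$ norms at most $C_{R,k}\,d$ for every $k$. Moreover $p_v=0$ outside $B_1$, $\int|p_v|^{\vartheta+1}dx\le d^2R^N$, and $\dist(\sigma_v,\partial K)\ge c_0d$ in $A_{1,11}$.
\item[ii)] The field $\varphi$ is orthogonal to the infinitesimal rigid motions and, for every $y\in LD(\R^N)$,
$$\int\varphi\cdot y\,dx\le\frac14\int_{A_{2,3}}Q_v(\E y)\,dx+\frac14d^2R^N .$$
\item[iii)] Let $m$ be the infimum of
$$G(\chi,y):=\int\omega\,Q_v(\E y)\,dx+\int\omega\,d|D\chi|-\gamma\int\chi W(\E v+\E y)\,dx-\int\varphi\cdot y\,dx$$
among the pairs $(\chi,y)$ which vanish outside $B_8$. Then $m$ is also the infimum among the pairs which vanish outside $B_3$, and $-d^2R^N\le m\le0$.
\item[iv)] If $(\chi_n,y_n)$ vanish outside $B_8$ and $G(\chi_n,y_n)\to m$, then $\liminf_n|D\chi_n|>0$. If {\rm (H3)} holds, then also $\liminf_n\int\chi_n\,dx>0$.
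\end{itemize}
\end{proposition}

\begin{proof}
Let $z$, $\Sigma$ and $(\chi_n,z_n)$ be as in Proposition \ref{elastic}. Fix $\zeta\in C_c^\infty(A_{2,10})$ equal to $1$ near $\overline{A_{3,9}}$, and set $v:=u^0+\zeta z$. Since $Lz=0$, we have $L(\zeta z)=\varphi+\varphi'$ with $\varphi\in C_c^\infty(A_{2,3};\R^N)$ and $\varphi'\in C_c^\infty(A_{9,10};\R^N)$. By \eqref{gap0}, \eqref{Ck} and $\vartheta>1$, for small $d$ we have $\sigma_v=\sigma^0+\Cb\E(\zeta z)$ and $p_v=p^0$, and $i)$ follows.

The symmetric field $(\omega\,\Cb\E(\zeta z)-\Sigma)\one_{B_4}$ vanishes outside $B_3$, and its divergence is $\varphi$. So $\varphi$ is orthogonal to the rigid motions. By \eqref{KP} and \eqref{Ck},
$$\int\varphi\cdot y\,dx\le\frac\eta4\int_{A_{2,3}}|\E y|\,dx,\qquad\eta:=C_Rd^{(\vartheta+1)/2}.$$
For small $d$, inequality \eqref{gap} now gives $ii)$.

Let $(\chi,y)$ vanish outside $B_8$, and let $y'\in LD(\R^N)$ vanish outside $A_{9,11}$. By \eqref{change} and an integration by parts,
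\begin{equation}\label{split}
G^0(\chi,\zeta z+y+y')=G^0(0,\zeta z)+G(\chi,y)+\int\big(\omega\,Q_v(\E y')-\varphi'\cdot y'\big)\,dx .
\end{equation}
The function $\chi_n$ vanishes outside $B_2$, and $z_n-\zeta z$ vanishes in $A_{3,9}$. Hence $z_n=\zeta z+y_n+y_n'$, where $y_n$ vanishes outside $B_3$ and $y_n'$ vanishes outside $A_{9,11}$. Keeping $y_n'$ and varying $(\chi,y)$ in \eqref{split}, we see that $G(\chi_n,y_n)\to m$. This proves the first assertion of $iii)$. It also shows that any minimising sequence of $G$ becomes a minimising sequence of $G^0$ when $\zeta z+y_n'$ is added to the displacement. So $iv)$ follows from Proposition \ref{nucleation}.

Finally, $m\le G(0,0)=0$. For pairs which vanish outside $B_3$ the weight $\omega$ can be omitted. For them, $i)$, $ii)$ and Proposition \ref{gain} give $G\ge-(\frac14+C\gamma)d^2R^N\ge-d^2R^N$.
\end{proof}

\subsection{The Global Problem}\label{global}

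\begin{proof}[Proof of Theorem \ref{main}]
If $f=0$, then \eqref{Qw} and Proposition \ref{gain} give
$$J(\chi,u_*+y)-J(0,u_*)\ge(1-C\gamma)\Big(\int Q_{u_*}(\E y)\,dx+|D\chi|\Big),$$
which proves $i)$. We prove $ii)$ and $iii)$ together.

\smallskip
{\em Step 1: the load.} Since $Z$ is nowhere dense, it is a Hausdorff limit of finite subsets of $\Omega\setminus Z$. We can thus choose distinct points $x_j\in\Omega\setminus Z$, $j\ge1$, whose set of limit points is $Z$. Choose disjoint balls $B(x_j,L_j)\subset\Omega\setminus Z$ and set $R_j:=2^{-j}L_j/12$. We denote by $B^j_r$ and $A^j_{r,\rho}$ the corresponding balls and annuli, and we let $D_j:=\overline{B^j_6}$.

For $\psi\in BV(\R^N)$ let $\psi_j$ be its mean value on $B(x_j,L_j)$. The H\"older and Sobolev inequalities give
$$\frac1{R_j}\int_{B^j_{12}}|\psi-\psi_j|\,dx\le C|D\psi|(B(x_j,L_j)),\qquad R_j^{N-1}|\psi_j|\le C\Big(\frac{R_j}{L_j}\Big)^{N-1}|D\psi|(\R^N).$$
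Summing over $j$ we obtain
\begin{equation}\label{sparse}
\sum_j\frac1{R_j}\int_{B^j_{12}}|\psi|\,dx\le C|D\psi|(\R^N).
\end{equation}

We apply Proposition \ref{cellprop} in each cell, with amplitude $d_j$, and obtain $v_j$, $\varphi_j$, $G_j$ and $m_j$. If the $d_j$ decrease fast enough, the series
$$v:=u_*+\sum_j(v_j-u_*),\qquad\sigma_v=\sigma_*+\sum_j(\sigma_{v_j}-\sigma_*),\qquad\varphi:=\sum_j\varphi_j$$
converge in $C^\infty$, and $v$ is a reference field. We define
$$f:=-\dv\sigma_v+\varphi\in C_c^\infty(\Omega;\R^N).$$
Its $C^k$ norm can be made as small as we wish. In particular we may assume that $J$ is coercive, so that its minimising sequences are bounded in $BV\times BD$ and optimal configurations exist.

For $(\chi,y)$ vanishing outside $\Omega$, set $\nu:=Q_v(\E y)\LL^N+|D\chi|$. Then
$$\widehat J(\chi,y):=J(\chi,v+y)-J(0,v)=\nu(\R^N)-\gamma\int\chi W(\E v+\E y)\,dx-\int\varphi\cdot y\,dx .$$
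On pairs supported in finitely many of the balls $\overline{B^j_3}$, the functional $\widehat J$ is the sum of the corresponding $G_j$. By Proposition \ref{cellprop} $iii)$ the series $\sum_jm_j$ converges, and
\begin{equation}\label{upper}
\inf\widehat J\le\sum_jm_j .
\end{equation}

{\em Step 2: decoupling the cells.} Fix any pair $(\chi,y)$ vanishing outside $\Omega$, and define
$$\mathcal I:=\big\{j:\ \nu(A^j_{4,9})\le d_j^2R_j^N\big\},\qquad O:=\R^N\setminus\bigcup_{j\in\mathcal I}\overline{B^j_4}.$$
Let $j\in\mathcal I$. Inequality \eqref{gap} holds in $A^j_{4,9}$ for all $\eta\le c_0d_j$. Optimising in $\eta$ we get
$$\int_{A^j_{4,9}}|\E y|\,dx\le C\big(R_j^N\nu(A^j_{4,9})\big)^{1/2}.$$
Let $a_j$ be the rigid motion given by \eqref{KP} in $A^j_{4,9}$. Proposition \ref{local}, with $\ell=R_j$, yields
\begin{equation}\label{ring}
\int_{A^j_{5,8}}\Phi\Big(\frac{|y-a_j|}{R_j}\Big)\,dx\le C\nu(A^j_{4,9}).
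\end{equation}
The constant is structural; in particular it does not depend on $d_j$ or $\omega_0$.

We first construct a pair which retains only the outer part of $(\chi,y)$. Let $\zeta_j\in C_c^\infty(B^j_6;[0,1])$ equal $1$ on $B^j_5$, with $|\nabla\zeta_j|\le C/R_j$, and set
$$\tilde y:=y-\sum_{j\in\mathcal I}\zeta_j(y-a_j),\qquad q:=\sum_{j\notin\mathcal I}p_{v_j}.$$
The first series converges in $LD$, because by \eqref{KP} the strain of its $j$-th term has $L^1$ norm at most $C\int_{B^j_9}|\E y|\,dx$. By \eqref{Qw}, \eqref{doubling}, \eqref{ring} and the definition of $\mathcal I$,
$$\int w(\E\tilde y+q)\,dx\le C\nu(O),\qquad\int|q|^{\vartheta+1}dx\le\sum_{j\notin\mathcal I}d_j^2R_j^N\le\nu(O).$$
For $j\in\mathcal I$, the relative isoperimetric inequality provides $i_j\in\{0,1\}$ such that $\int_{A^j_{5,6}}|\chi-i_j|\,dx\le CR_j|D\chi|(A^j_{5,6})$. For each $j\in\mathcal I$ we replace $\chi$ by $i_j$ in a ball with good radius between $B^j_5$ and $B^j_6$. The resulting function $\tilde\chi$ satisfies $|D\tilde\chi|\le C\nu(O)$.

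We have $(\tilde\chi,\tilde y)=(\chi,y)$ in $O':=\R^N\setminus\bigcup_{j\in\mathcal I}B^j_6$. Proposition \ref{gain} and \eqref{sparse} therefore give
\begin{equation}\label{outer}
\int_{O'}\chi\big(1+W(\E v+\E y)\big)\,dx+\sum_{j\in\mathcal I}\frac1{R_j}\int_{A^j_{6,7}}\chi\,dx\le C\nu(O).
\end{equation}
Moreover, by Proposition \ref{cellprop} $ii)$,
\begin{equation}\label{bad}
\sum_{j\notin\mathcal I}\int\varphi_j\cdot y\,dx\le\frac14\sum_{j\notin\mathcal I}\big(\nu(A^j_{2,3})+\nu(A^j_{4,9})\big)\le\frac14\nu(O).
\end{equation}

Next we construct a competitor in each cell $j\in\mathcal I$. Let $\zeta_j'\in C_c^\infty(B^j_8;[0,1])$ equal $1$ on $B^j_7$, with $|\nabla\zeta'_j|\le C/R_j$, and set $y^j:=\zeta_j'(y-a_j)$. Let $\chi^j$ equal $\chi$ in a ball with good radius between $B^j_6$ and $B^j_7$, and $0$ outside it. Recall that the weight is at most $1$ and equals $\omega_0$ outside $B^j_4$, that $W\ge0$, and that $\int\varphi_j\cdot a_j\,dx=0$. From \eqref{doubling} and \eqref{ring} we obtain
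\begin{align*}
G_j(\chi^j,y^j)\le{}&\nu(\overline{B^j_4})+C\omega_0\Big(\nu(A^j_{4,9})+\frac1{R_j}\int_{A^j_{6,7}}\chi\,dx\Big)\\
&-\gamma\int_{B^j_6}\chi W(\E v+\E y)\,dx-\int\varphi_j\cdot y\,dx .
\end{align*}
We sum over $j\in\mathcal I$ and use \eqref{outer} and \eqref{bad}. The result is
$$\widehat J(\chi,y)\ge\sum_{j\in\mathcal I}G_j(\chi^j,y^j)+\Big(\frac34-C\omega_0-C\gamma\Big)\nu(O),$$
with a structural constant $C$. We now fix $\omega_0$ so that $C\omega_0\le\frac18$. We then fix $\gamma_0$ so that $C\gamma_0\le\frac18$ and \eqref{gamma} holds for $\gamma<\gamma_0$. Neither choice depends on $Z$. Since $m_j\le0$, it follows from \eqref{upper} that
\begin{equation}\label{final}
\widehat J(\chi,y)-\inf\widehat J\ge\sum_{j\in\mathcal I}\big(G_j(\chi^j,y^j)-m_j\big)+\frac12\nu(O).
\end{equation}
Every term on the right-hand side is non-negative.

\smallskip
{\em Step 3: conclusion.} Let $(\chi,u,\mu)$ be an optimal configuration, generated by the minimising sequence $(\chi_n,v+y_n)$. We attach the index $n$ to the objects of Step 2. By \eqref{final}, $\nu_n(O_n)\to0$. Hence $\mu$ vanishes on the open set $\Omega\setminus(Z\cup\bigcup_jD_j)$. Also, by \eqref{outer}, $\chi=0$ a.e. outside $\bigcup_jD_j$.

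Fix $j$. If $j\notin\mathcal I_n$, then $\nu_n(O_n)>d_j^2R_j^N$. So $j\in\mathcal I_n$ for large $n$, and \eqref{final} gives $G_j(\chi^j_n,y^j_n)\to m_j$. By \eqref{outer},
$$|D\chi^j_n|(\R^N)\le|D\chi_n|(D_j)+C\nu_n(O_n).$$
Proposition \ref{cellprop} $iv)$ thus yields $\mu(D_j)\ge\limsup_n|D\chi_n|(D_j)>0$. So $\Gamma$ meets every $D_j$ and, being relatively closed, it contains $Z$. This proves $ii)$.

If (H3) holds, Proposition \ref{cellprop} $iv)$ also gives $\int_{B^j_7}\chi\,dx>0$. Since $\chi=0$ in $A^j_{6,12}$, the support of $|D\chi|$ meets $D_j$. This support is closed and contained in $Z\cup\bigcup_jD_j$, so $iii)$ follows.
\end{proof}

\section{The Scalar Case}\label{secscalar}

For scalar functions truncation is available, and it rules out the focusing on which the previous section relied. The first step below is De Giorgi's method with exponent one, as used for functions of least gradient in \cite{HKLS}. In this section $C$ and $c$ depend only on $N$, $\alpha$, $\beta$ and $\|f\|_{L^\infty}$.

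\begin{proof}[Proof of Theorem \ref{scalar}]
Let $(\chi_n,u_n)$ generate the optimal configuration $(\chi,u,\mu)$. By \eqref{growth}, $\chi$ and $u$ belong to $BV(\Omega)$.

\smallskip
{\em Step 1: the oscillation of $u$.} Let $B(x,\rho)\subset\subset\Omega$, $0<r<\rho\le1$ and $k\in\R$, and set $m_n(r):=\int_{B(x,r)}|\nabla(u_n-k)^+|\,dx$. Let $\zeta$ be a cut-off function between $B(x,r)$ and $B(x,\rho)$. Comparing with $(\chi_n,u_n-\zeta(u_n-k)^+)$ and using \eqref{growth}, we find
\begin{align*}
\alpha\,m_n(r)\le{}&\beta\big(m_n(\rho)-m_n(r)\big)+\frac C{\rho-r}\int_{B(x,\rho)}(u_n-k)^+dx\\
&+\beta\LL^N\big(B(x,\rho)\cap\{u_n>k\}\big)+o(1).
\end{align*}
By Lemma \ref{hole},
\begin{equation}\label{DG}
\limsup_nm_n(r)\le\frac C{\rho-r}\int_{B(x,\rho)}(u-k)^+dx+C\LL^N\big(B(x,\rho)\cap\{u\ge k\}\big).
\end{equation}
The left-hand side dominates $|D(u-k)^+|(B(x,r))$. For $M\ge\rho$ and $i\geq0$ set
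$$k_i:=k+(1-2^{-i})M,\qquad\rho_i:=\frac\rho2(1+2^{-i}),\qquad Y_i:=\frac1{M\rho^N}\int_{B(x,\rho_i)}(u-k_i)^+dx .$$
The set $B(x,\rho_i)\cap\{u\ge k_{i+1}\}$ has measure at most $2^{i+1}\rho^NY_i$. Therefore \eqref{DG} and the H\"older and Sobolev inequalities give $Y_{i+1}\le C4^iY_i^{1+1/N}$. So $Y_i\to0$, and $u\le k+M$ a.e. in $B(x,\rho/2)$, if $M=\rho+C\rho^{-N}\int_{B(x,\rho)}(u-k)^+dx$ with $C$ large. The same reasoning applies to $-u$. Taking for $k$ the mean value of $u$ and using Poincar\'e's inequality, we obtain
\begin{equation}\label{osc}
\operatorname*{ess\,osc}_{B(x,\rho/2)}u\le C\big(\rho^{1-N}|Du|(B(x,\rho))+\rho\big).
\end{equation}

Let $\e:=1/(4\beta)$. Let $\Xi$ be the relatively closed set of points $x\in\Omega$ such that the essential oscillation of $u$ is at least $\e$ in every ball centred at $x$. By \eqref{osc} and \cite[Theorem 2.56]{AFP}, we have $\cH^{N-1}(A)\le C|Du|(A)$ for every Borel set $A\subset\Xi$. Hence $\cH^{N-1}(\Xi)<+\infty$. This implies $|Du|(\Xi\setminus J_u)=0$, and consequently $\cH^{N-1}(\Xi\setminus J_u)=0$.

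\smallskip
{\em Step 2: density estimates outside $\Xi$.} Let $x\in\Omega\setminus\Xi$. Choose $k\in\R$ and a small $\rho$ such that $|u-k|\le\e/2$ a.e. in $B(x,3\rho)$ and $(\beta+\e\|f\|_{L^\infty})\rho\le\frac14$. By \eqref{DG} and its analogue for $-u$,
$$\int_{B(x,2\rho)\cap\{|u_n-k|>\e\}}\big(1+|u_n|+|\nabla u_n|\big)\,dx\to0 .$$
Let $\zeta$ be a cut-off function between $B(x,\rho)$ and $B(x,2\rho)$. Replacing $u_n$ by
$$u_n-\zeta(u_n-k-\e)^++\zeta(k-\e-u_n)^+$$
changes the energy by $o(1)$. So we may assume that $|u_n-k|\le\e$ in $B(x,\rho)$.

For $i\in\{0,1\}$ and a.e. $r<\rho$, let $\chi_n'$ equal $i$ in $B(x,r)$ and $\chi_n$ elsewhere. Set
$$\psi:=|\chi_n-\chi_n'|,\qquad P_n:=|D\chi_n|(B(x,r)),\qquad S_n:=\int_{\partial B(x,r)}|\chi_n-i|\,d\cH^{N-1}.$$
Then $|D\chi_n'|-|D\chi_n|=S_n-P_n$ and $|D\psi|=P_n+S_n$. Let $\psi^\eta$ be a mollification of $\psi$, and let $u^\eta:=u_n-\psi^\eta(u_n-k)$. Then
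$$\nabla u^\eta=(1-\psi^\eta)\nabla u_n-(u_n-k)\nabla\psi^\eta .$$
As $\eta\to0$, the first term converges to $(1-\psi)\nabla u_n$ a.e. and in $L^1$. The second has $L^1$ norm at most $\e|D\psi|$, and it tends to $0$ a.e. because $D\psi$ is singular. The upper bound in \eqref{growth} and Fatou's Lemma give
\begin{align*}
\limsup_{\eta\to0}J(\chi_n',u^\eta)-J(\chi_n,u_n)&\le S_n-P_n+\beta\e|D\psi|+(\beta+\e\|f\|_{L^\infty})\int\psi\,dx\\
&\le S_n-P_n+\frac12(P_n+S_n),
\end{align*}
where we used $\int\psi\,dx\le r|D\psi|$. Thus $P_n\le3S_n+o(1)$. Along a subsequence $\chi_n\to\chi$ in $L^1(\partial B(x,r))$ for a.e. $r$, so
\begin{equation}\label{dens}
|D\chi|(B(x,r))\le\mu(B(x,r))\le3V_i'(r)\quad\text{for a.e. }r<\rho,\qquad V_i(r):=\int_{B(x,r)}|\chi-i|\,dx .
\end{equation}

Suppose now that $x\in\Gamma$. Then \eqref{dens} shows that $V_i(r)>0$ for all $r>0$. The isoperimetric inequality and \eqref{dens} give $V_i^{1-1/N}\le CV_i'$, and hence $V_i(r)\ge c\,r^N$ for $r<\rho$ and $i=0,1$.

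Therefore $\Gamma\setminus\Xi$ is contained in the essential boundary of $\{\chi=1\}$. By Federer's theorem \cite[Theorem 3.61]{AFP}, this boundary has finite $\cH^{N-1}$ measure and coincides with $J_\chi$ up to an $\cH^{N-1}$-negligible set. Together with Step 1, this proves the two estimates. Finally, $\Gamma$ is relatively closed and Lebesgue negligible, and $\chi$ is locally constant in $\Omega\setminus\Gamma$. So both phases are equivalent to open sets.
\end{proof}

\end{document}
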